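\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm,times}
\usepackage{indentfirst}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\fix}{Fix}
\DeclareMathOperator{\dist}{dist}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}

\title{The sharp coerciveness ratio for quasi-equilibrium problems\\ and games with infinitely many players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The uniform coerciveness condition of Cotrina, Hantoute and Svensson is imposed on an annulus. In finite dimension it yields equilibria however thin the annulus is. We ask how thick it must be for a generalized Nash game with infinitely many players. For any measure space of players such that $L^q$ is infinite dimensional, $1<q<\infty$, we prove that the condition guarantees an equilibrium if and only if the inner radii are required to be less than $2^{-1/q}$ times the outer one. No compactness or integrable boundedness of the strategy sets is assumed. The same constant is sharp for quasi-equilibrium problems and quasi-variational inequalities with pointwise constraints, which need not be Mosco continuous. No ratio is sufficient if the constraints are not pointwise, or if they are only lower semi-continuous with a closed feasible set.
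\end{abstract}

\section{Introduction}

Let $C$ be a non-empty, closed and convex subset of a Banach space $X$. The \emph{quasi-equilibrium problem} (QEP) defined by a function $f:C\times C\to\R$ and a set-valued map $K:C\tos C$ asks for
\begin{align}\label{QEP}
x_0\in K(x_0)\mbox{ with }f(x_0,y)\geq0\mbox{ for every }y\in K(x_0).
\end{align}
A constant map $K$ gives the equilibrium problem of Blum and Oettli \cite{OB93}. Quasi-variational inequalities and generalized Nash equilibrium problems are the main examples in which $K$ varies.

When the values of $K$ are unbounded, some coerciveness is needed. Following Bianchi and Pini \cite{BP05} and Aussel and Sultana \cite{AS}, Cotrina, Hantoute and Svensson \cite{CHS} (see also \cite{CHS2}) introduced for $X=\R^n$ the \emph{uniform coerciveness condition}. It requires that all values of $K$ meet an open ball of radius $\rho$. It also requires, for each $z\in K(z)$, a radius $\rho_z<\rho$ such that every $x\in K(z)$ in the annulus $\rho_z<\|x\|\leq\rho$ admits a point $y\in K(z)$ of smaller norm with $f(x,y)\leq0$. They deduced existence results for \eqref{QEP} and for games with finitely many players. Related finite dimensional results were obtained by Castellani and Giuli \cite{CG} and by Sultana and Valecha \cite{SV}. Games with shared constraints were treated by Calder\'on and Cotrina \cite{CC}.

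The thickness of the annulus plays no role in \cite{CHS}, where only the outer sphere is used. It is therefore natural to ask whether the number of players matters. Does the same condition give an equilibrium when there are infinitely many players, and if not, how thick must the annulus be?

The infinite dimensional results known to us do not answer this question. For a measure space of players, the theorems of Schmeidler \cite{Sch}, Khan and Vohra \cite{KV} and Balder \cite{Bal} assume compact strategy sets. Tian \cite{Tian} allows non-compact sets and infinitely many players, through conditions stated in terms of compact subsets. For quasi-variational inequalities in Banach spaces, Theorem 4.4 of Kanzow and Steck \cite{KS} assumes a weakly compact invariant set and a Mosco continuous constraint map. The latter property can fail in a game in which the constraint of every single player is continuous, because the obligation to play a large strategy can pass from one player to the next and disappear in the limit.

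We show that this phenomenon has an exact cost. If the strategy profiles lie in an infinite dimensional space $L^q$, then the condition with $\rho_z<\lambda\rho$ guarantees an equilibrium if and only if $\lambda\leq 2^{-1/q}$. For the Euclidean norm, the critical ratio thus drops from $1$ to $1/\sqrt2$ when the set of players becomes infinite.

Section \ref{preliminaries} contains the continuity notions and the lemmas that we need. In Section \ref{main} we prove an existence theorem for \eqref{QEP} in reflexive spaces and determine the critical ratio. Section \ref{applications} deals with quasi-variational inequalities and with games.

\section{Preliminaries and basic results}\label{preliminaries}

Throughout, $q\in\,]1,\infty[$ is fixed, $X$ is a reflexive Banach space, $C\subset X$ is non-empty, closed and convex, and $K:C\tos C$ has non-empty, closed and convex values. We write $B_\rho$ and $\overline{B}_\rho$ for the open and closed balls of radius $\rho$ about $0$, and $\fix(K):=\{z\in C:z\in K(z)\}$. Weak convergence is denoted by $\wto$, and \emph{weakly continuous} always refers to sequences. By the Eberlein--\v{S}mulian theorem, a bounded and weakly sequentially closed subset of a reflexive space is weakly compact.

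A real function $\varphi$ on a convex set is \emph{semi-strictly quasi-convex} if its sub-level sets are convex and $\varphi<\max\{\varphi(x),\varphi(y)\}$ on the open segment $]x,y[$ whenever $\varphi(x)\neq\varphi(y)$. The function $f$ is \emph{pseudo-monotone} if $f(x,y)\geq0$ implies $f(y,x)\leq0$.

For $w\in C$ and $y\in K(w)$ we put
\[
d(w):=\min_{v\in K(w)}\|v\|\quad\mbox{and}\quad E(w,y):=\|y\|^q-d(w)^q\geq0,
\]
and we call $E(w,y)$ the \emph{excess} of $y$. The map $K$ is \emph{weakly continuous} if, whenever $w_k\wto w$ in $C$,
\begin{itemize}
\item[(a)] $y_k\in K(w_k)$ and $y_k\wto y$ imply $y\in K(w)$;
\item[(b)] every $y\in K(w)$ is the weak limit of some sequence $y_k\in K(w_k)$.
\end{itemize}
The same definition applies to maps from $C$ to $\R^n$. A weakly continuous map $K$ is called
\begin{itemize}
\item \emph{Mosco continuous} if the sequence in (b) can be chosen to converge in norm;
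\item \emph{balanced} if $E(w,y)\leq\liminf E(w_k,y_k)$ in (a), and the sequence in (b) can be chosen with $E(w_k,y_k)\to E(w,y)$.
\end{itemize}
The last property is sequential $\Gamma$-convergence of the excess, in the sense of De Giorgi. If $K$ is Mosco continuous, then (b) gives $\limsup d(w_k)\leq d(w)$, while (a) and reflexivity give $\liminf d(w_k)\geq d(w)$. Hence $d$ is weakly continuous and $K$ is balanced.

Our main examples are of a different kind. Let $(I,\mathcal{A},\mu)$ be a complete $\sigma$-finite measure space and $L^q:=L^q(\mu;\R^n)$, where $\R^n$ carries the Euclidean norm $|\cdot|$. We fix an everywhere positive function $\omega\in L^q(\mu;\R)$.

\begin{definition}\label{decomp}
Let $X=L^q$. The map $K$ is \emph{pointwise continuous} if
\[
K(w)=\{y\in L^q:~y(t)\in K_t(w)\mbox{ for a.e. }t\},
\]
where each $K_t:C\tos\R^n$ is weakly continuous with non-empty, closed and convex values, and $t\mapsto K_t(w)$ is measurable for each $w\in C$.
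\end{definition}

In this case we denote by $P_t(w,u)$ the projection of $u\in\R^n$ onto $K_t(w)$, and we put $d_t(w):=|P_t(w,0)|$. The function $P_t(\cdot,u)$ is weakly continuous, and $t\mapsto P_t(w,y(t))$ is measurable when $y$ is; see Proposition 4.9 and Chapter 14 in \cite{RW}. In particular, $d(w)^q=\int_I d_t(w)^q\,d\mu(t)$.

We will often use that a bounded sequence in $L^q$ which converges almost everywhere also converges weakly. The following result goes in the opposite direction. It is stated in \cite{Art} for $L^1$ and a finite measure, and our case follows by restriction to sets of finite measure.

\begin{lemma}[Proposition C in \cite{Art}]\label{Art}
If $y_k\wto y$ in $L^q$, then for a.e. $t$ the point $y(t)$ lies in the closed convex hull of the set of cluster points of $(y_k(t))_k$.
\end{lemma}

The next lemma is a variant of the Brezis--Lieb lemma \cite{BL}.

\begin{lemma}\label{BL}
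Let $\alpha_k,\beta_k$ be non-negative measurable functions converging a.e. to $\alpha,\beta$. If $(\alpha_k)$ is bounded in $L^q(\mu;\R)$ and $(\beta_k)$ is dominated by an element of this space, then
\[
\|\alpha_k+\beta_k\|^q-\|\alpha_k\|^q\to\|\alpha+\beta\|^q-\|\alpha\|^q.
\]
\end{lemma}
\begin{proof}
The left-hand side equals $\int_I\beta_kp_k\,d\mu$, where $p_k:=q\int_0^1(\alpha_k+s\beta_k)^{q-1}ds$. The functions $p_k$ are bounded in $L^{q/(q-1)}(\mu;\R)$ and converge a.e., hence weakly, to $q\int_0^1(\alpha+s\beta)^{q-1}ds$. By dominated convergence, $\beta_k\to\beta$ in norm. So we may pass to the limit in the integral.
\end{proof}

\begin{lemma}\label{balanced}
If $K$ is pointwise continuous and $d$ is bounded, then $K$ is balanced.
\end{lemma}
\begin{proof}
Let $w_k\wto w$. Suppose first that $y_k\in K(w_k)$ and $y_k\wto y$. For a.e. $t$, all cluster points of $(y_k(t))$ lie in $K_t(w)$, so $y\in K(w)$ by Lemma \ref{Art}. Since $d_t(w_k)\to d_t(w)$ for every $t$, the sets $A_m:=\{t:\sup_kd_t(w_k)\leq m\omega(t)\}$ increase to $I$. As $|y_k(t)|\geq d_t(w_k)$ a.e., we have
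\[
E(w_k,y_k)\geq\int_{A_m}|y_k(t)|^q\,d\mu-\int_{A_m}d_t(w_k)^q\,d\mu.
\]
Weak lower semi-continuity of the first integral and dominated convergence in the second give
\[
\liminf E(w_k,y_k)\geq\int_{A_m}\bigl(|y(t)|^q-d_t(w)^q\bigr)d\mu.
\]
The right-hand side tends to $E(w,y)$ as $m\to\infty$.

Now let $y\in K(w)$ be given, and put $y_k(t):=P_t(w_k,y(t))$. Then $y_k\to y$ a.e. Projections are non-expansive, so $\beta_k(t):=|y_k(t)|-d_t(w_k)$ satisfies $0\leq\beta_k\leq|y|$. Thus $(y_k)$ is bounded in $L^q$, $y_k\in K(w_k)$ and $y_k\wto y$. Lemma \ref{BL}, with $\alpha_k(t)=d_t(w_k)$, gives $E(w_k,y_k)\to E(w,y)$.
\end{proof}

Finally, we recall the Kakutani--Fan--Glicksberg theorem.

\begin{theorem}[\cite{Gli}]\label{KFG}
Let $D$ be a non-empty, compact and convex subset of a Hausdorff locally convex space. Every map $D\tos D$ with closed graph and non-empty convex values has a fixed point.
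\end{theorem}

\section{Main results}\label{main}

\begin{definition}
Let $\lambda\in\,]0,1]$ and $\rho>0$. The pair $(f,K)$ satisfies the \emph{uniform coerciveness condition with ratio $\lambda$}, or UCC$_\lambda$, with radius $\rho$ if
\begin{enumerate}
\item $d(w)<\rho$ for every $w\in C$;
\item for every $z\in\fix(K)$ there is $\rho_z\in\,]0,\lambda\rho[$ such that each $x\in K(z)$ with $\rho_z<\|x\|\leq\rho$ admits $y\in K(z)$ with $\|y\|<\|x\|$ and $f(x,y)\leq0$.
\end{enumerate}
\end{definition}

The condition of \cite{CHS} is UCC$_1$. The thickness which is really needed depends on the discontinuities of $d$. We define the \emph{jump} at $z\in\fix(K)$ by
\[
\sigma(z):=\sup\Bigl\{\limsup_{k\to\infty}d(z_k)^q-d(z)^q:~z_k\in\fix(K),~z_k\wto z\Bigr\}\geq0,
\]
and the \emph{shell} of radius $\rho$ by
\[
S_\rho:=\{z\in\fix(K):~\rho^q-\sigma(z)\leq\|z\|^q\leq\rho^q\}.
\]

\begin{definition}
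The pair $(f,K)$ satisfies the \emph{shell condition} with radius $\rho$ if $d(w)<\rho$ for every $w\in C$, and each $z\in S_\rho$ admits $y\in K(z)$ with $\|y\|<\|z\|$ and $f(z,y)\leq0$.
\end{definition}

The constant $2^{-1/q}$ comes from the following observation, in which $f$ is arbitrary.

\begin{proposition}\label{ratio}
The condition UCC$_\lambda$ implies the shell condition, with the same radius, if $\lambda\leq2^{-1/q}$ or if $\sigma$ vanishes identically.
\end{proposition}
\begin{proof}
It is enough to check that $\|z\|>\rho_z$ for $z\in S_\rho$, because we can then take $x=z$ in UCC$_\lambda$. This is clear if $\sigma=0$. Let $\lambda\leq2^{-1/q}$. For $z\in\fix(K)$, a point of least norm in $K(z)$ cannot lie in the annulus $\rho_z<\|x\|\leq\rho$. Since $d(z)<\rho$, this gives $d(z)\leq\rho_z$. Hence $d^q<\rho^q/2$ on $\fix(K)$, and $\sigma\leq\rho^q/2$. Every $z\in S_\rho$ therefore satisfies $\|z\|^q\geq\rho^q/2>\rho_z^q$.
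\end{proof}

The next proposition is a continuation principle in which the shell replaces the sphere. The use of an Urysohn function is the classical device behind the Leray--Schauder alternative, see \cite{GD}. A different substitute for the boundary condition in locally convex spaces is due to Furi and Pera \cite{FP}.

\begin{proposition}\label{continuation}
Let $\bar s,\rho>0$, and let $\Phi:[0,\bar s]\times C\tos C$ have non-empty convex values, bounded range and weakly sequentially closed graph. Put $\Sigma:=\{(s,x):x\in\Phi(s,x)\}$, and assume that
\begin{enumerate}
\item $\Phi(s,w)\subset K(w)$ and $\Phi(0,w)\subset B_\rho$, for all $s$ and $w$;
\item if $(s_k,x_k)\in\Sigma$, $s_k\to s$, $x_k\wto x$ and $\|x\|\leq\rho$, then $\limsup E(x_k,x_k)\leq E(x,x)$;
\item $x\notin S_\rho$ for all $(s,x)\in\Sigma$.
\end{enumerate}
Then there is $x\in\overline{B}_\rho$ with $x\in\Phi(\bar s,x)$.
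\end{proposition}
\begin{proof}
Choose $R$ such that $D:=C\cap\overline{B}_R$ contains the range of $\Phi$, and give $D$ the weak topology. Then $D$, $\Sigma$ and the graph of $\Phi$ over $[0,\bar s]\times D$ are compact. So is $\Sigma_1:=\{(s,x)\in\Sigma:\|x\|\leq\rho\}$.

We claim that $\Sigma_2:=\Sigma\setminus\Sigma_1$ is compact too. Let $(s_k,x_k)\in\Sigma_2$ with $s_k\to s$ and $x_k\wto x$. Then $(s,x)\in\Sigma$, and $x_k,x\in\fix(K)$. If $\|x\|\leq\rho$, assumption 2 gives
\[
\rho^q\leq\limsup\bigl(d(x_k)^q+E(x_k,x_k)\bigr)\leq d(x)^q+\sigma(x)+E(x,x)=\|x\|^q+\sigma(x).
\]
This means that $x\in S_\rho$, against assumption 3. So $\Sigma_2$ is weakly sequentially closed, and the claim follows.

The projections $D_1$ and $D_2$ of $\Sigma_1$ and $\Sigma_2$ on $D$ are compact and disjoint. By Urysohn's lemma there is a continuous $\tau:D\to[0,\bar s]$ equal to $\bar s$ on $D_1$ and to $0$ on $D_2$. Theorem \ref{KFG} provides $x\in\Phi(\tau(x),x)$, so that $x\in D_1\cup D_2$. If $x\in D_2$, then $x\in\Phi(0,x)\subset B_\rho$, which is impossible. Hence $x\in D_1$ and $\tau(x)=\bar s$.
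\end{proof}

We will assume the following on $f$:
\begin{itemize}
\item[(F)] $f(x,x)=0$ and $f(x,\cdot)$ is semi-strictly quasi-convex for all $x\in C$, and
\[
f(x,y)=f_0(x,y)+c\bigl(\|y\|^q-\|x\|^q\bigr)
\]
for some $c\geq0$ and some weakly continuous $f_0:C\times C\to\R$.
\end{itemize}

We can now prove the existence theorem. In \cite{CHS} the constraints are cut by a fixed ball; here they are cut at a given level of the excess. The passage from the truncated problem to the original one follows Lemma 2.2 in \cite{BP05} and Proposition 3.2 in \cite{CHS}.

\begin{theorem}\label{existence}
Let $K$ be balanced and let $f$ satisfy (F). If the shell condition holds with radius $\rho$, then problem \eqref{QEP} has a solution in $\overline{B}_\rho$.
\end{theorem}
\begin{proof}
Let $\bar s:=\rho^q+1$. For $s\in[0,\bar s]$ and $w\in C$, the set
\[
K^s(w):=\{y\in K(w):~E(w,y)\leq s\}
\]
is non-empty, closed and convex, and $\|y\|^q\leq\rho^q+\bar s$ on it. We put $\Phi(0,w):=K^0(w)$. For $s>0$, we let $\Phi(s,w)$ be the set of minimisers of $f(w,\cdot)$ on $K^s(w)$. The function $f(w,\cdot)$ is quasi-convex and weakly sequentially lower semi-continuous, so $\Phi$ has non-empty convex values. Its range is bounded, and assumption 1 of Proposition \ref{continuation} holds.

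To see that the graph is weakly sequentially closed, let $y_k\in\Phi(s_k,w_k)$ with $s_k\to s$, $w_k\wto w$ and $y_k\wto y$. Since $K$ is balanced, $y\in K^s(w)$. This settles the case $s=0$. Let $s>0$ and take $v\in K(w)$ with $E(w,v)<s$. Choose $v_k\in K(w_k)$ with $v_k\wto v$ and $E(w_k,v_k)\to E(w,v)$. For large $k$ we have $s_k>0$ and $v_k\in K^{s_k}(w_k)$. Thus $f(w_k,y_k)\leq f(w_k,v_k)$, that is,
\[
f_0(w_k,y_k)+cE(w_k,y_k)\leq f_0(w_k,v_k)+cE(w_k,v_k).
\]
Taking lower limits, we obtain $f(w,y)\leq f(w,v)$. Any point of $K^s(w)$ can be approximated in norm by such points $v$, along a segment towards $K^0(w)$. As $f(w,\cdot)$ is norm continuous, $y\in\Phi(s,w)$.

Suppose now that \eqref{QEP} has no solution in $\overline{B}_\rho$. Let $x\in\Phi(s,x)$ with $\|x\|\leq\rho$. We claim that
\begin{align}\label{claim}
\mbox{no }y\in K(x)\mbox{ satisfies both }E(x,y)<s\mbox{ and }f(x,y)\leq0.
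\end{align}
This is trivial for $s=0$. For $s>0$, we have $f(x,\cdot)\geq f(x,x)=0$ on $K^s(x)$. Since $x$ is not a solution, there is $v\in K(x)$ with $f(x,v)<0$. If $y$ violated \eqref{claim}, semi-strict quasi-convexity would give $f(x,\cdot)<0$ on $]y,v[$. But the points of this segment close to $y$ lie in $K^s(x)$. This proves the claim.

Taking $y=x$ in \eqref{claim}, we get $E(x,x)=s$. Assumption 2 of Proposition \ref{continuation} follows, since there $E(x_k,x_k)\leq s_k\to s$. Assumption 3 follows from \eqref{claim} and the shell condition, since $\|y\|<\|x\|$ implies $E(x,y)<s$. Hence there is $x\in\Phi(\bar s,x)$ with $\|x\|\leq\rho$. Then $\bar s=E(x,x)\leq\rho^q$, a contradiction.
\end{proof}

In two situations, the condition of \cite{CHS} needs no change.

\begin{corollary}
Let $K$ be balanced, let $f$ satisfy (F), and assume UCC$_1$. Then problem \eqref{QEP} has a solution if $K$ is Mosco continuous or if $f$ is pseudo-monotone.
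\end{corollary}
\begin{proof}
In the first case $\sigma=0$, so Proposition \ref{ratio} and Theorem \ref{existence} give a solution in $\overline{B}_\rho$.

In the second case, let $z\in\fix(K)$. We apply the first case on the set $K(z)$, with the constant constraint map $K(z)$. It gives $y\in K(z)\cap\overline{B}_\rho$ with $f(y,z)\geq0$, and hence $f(z,y)\leq0$. Since $\sigma\leq\rho^q$, every $z\in S_{2\rho}$ satisfies $\|z\|^q\geq(2^q-1)\rho^q>\rho^q$. So the shell condition holds with radius $2\rho$, and Theorem \ref{existence} applies.
\end{proof}

For the counterexamples we need some notation. Assume that $L^q$ is infinite dimensional. Then there are disjoint sets $I_0,I_1,I_2,\dots$ of finite positive measure. We work with real-valued functions, identifying $\R$ with a coordinate axis of $\R^n$. Put
\[
e_j:=\mu(I_j)^{-1/q}\,\mathbf{1}_{I_j}\quad\mbox{and}\quad\xi_j(x):=\mu(I_j)^{1/q-1}\int_{I_j}x\,d\mu.
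\]
Then $\|e_j\|=\xi_j(e_j)=1$. By H\"older's inequality, $|\xi_j(x)|\leq\|x\mathbf{1}_{I_j}\|$, with equality only if $x$ is a.e. constant on $I_j$.

Let $(\varphi_j)_{j\geq3}$ be a continuous partition of unity on $]0,\infty[$ by functions with compact support in $]0,\infty[$, extended by zero to $\R$. We define $h(m):=\sum_{j\geq3}\varphi_j(m)^{1/q}e_j$ for $m\in\R$. Then
\begin{align}\label{h}
h(m)=0\mbox{ for }m\leq0,\qquad\|h(m)\|=1\mbox{ for }m>0.
\end{align}
Nevertheless, $m\mapsto h(m)(t)$ is continuous for each $t$, and so $h$ is weakly continuous.

The following theorem is our main result for problem \eqref{QEP}.

\begin{theorem}\label{sharp}
Let $X=L^q$ be infinite dimensional and $\lambda\in\,]0,1]$. The following are equivalent:
\begin{enumerate}
\item problem \eqref{QEP} has a solution whenever $K$ is pointwise continuous, $f$ satisfies (F) and UCC$_\lambda$ holds;
\item $\lambda\leq2^{-1/q}$.
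\end{enumerate}
\end{theorem}
\begin{proof}
The second statement implies the first by Lemma \ref{balanced}, Proposition \ref{ratio} and Theorem \ref{existence}.

Conversely, let $\lambda>2^{-1/q}$. For $\eta\in\,]0,1[$, define $r,\rho>0$ by
\[
r^q:=2(1+2\eta)^q+(2\eta)^q,\qquad\rho^q:=2+2(1-\eta)^q.
\]
As $\eta\to0$ we have $r/\rho\to2^{-1/q}$, so we can fix $\eta$ with $r<\lambda\rho$. Let $C$ be the cone of non-negative functions. For $x\in C$ put
\begin{align*}
m(x)&:=\min\{\xi_2(x),2\},\\
g(x)&:=\eta\,m(x)\,e_0+2^{1/q}\,h(m(x)-1),\\
\beta(x)&:=(\xi_2(x)+\eta)\max\Bigl\{0,\,1-\frac1\eta\Bigl|m(x)-\frac{\xi_0(x)}{\eta}\Bigr|\Bigr\},\\
p(x)&:=\beta(x)\,e_1+\xi_1(x)\,e_2.
\end{align*}
We set $K_t(w):=[0,\infty[$ for $t\in I_1\cup I_2$, and $K_t(w):=\{g(w)(t)\}$ otherwise. Finally, let
\[
f(x,y):=\bigl(\xi_1(x)-\beta(x)\bigr)\,\xi_1(y-x)+\bigl(\xi_2(x)-\xi_1(x)\bigr)\,\xi_2(y-x).
\]
The map $K$ is pointwise continuous, and $f$ satisfies (F) with $c=0$. Moreover,
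\[
d(w)^q=\|g(w)\|^q\leq(2\eta)^q+2<r^q<\rho^q.
\]

If $z\in\fix(K)$, then $\xi_0(z)=\eta\,m(z)$, and so
\begin{align}\label{feasible}
\beta(z)=\xi_2(z)+\eta.
\end{align}
If $z$ were a solution, the test points $z+e_1$ and $z+e_2$ would give $\xi_1(z)\geq\xi_2(z)+\eta$ and $\xi_2(z)\geq\xi_1(z)$. Hence there is no solution.

It remains to verify the second part of UCC$_\lambda$, with $\rho_z=r$. Let $z\in C$ and $x\in K(z)$ with $r<\|x\|\leq\rho$. We claim that
\begin{align}\label{above}
x>p(x)\mbox{ on a subset of }I_1\cup I_2\mbox{ of positive measure.}
\end{align}
Otherwise $\xi_2(x)\leq\xi_1(x)\leq\beta(x)$ and
\[
\|g(z)\|^q+2\,\xi_2(x)^q\leq\|x\|^q\leq\|g(z)\|^q+2\,\beta(x)^q.
\]
Since $\|x\|>r>\|g(z)\|$, we must have $\beta(x)>0$. As $\xi_0(x)=\eta\,m(z)$, this means that $|m(x)-m(z)|<\eta$. We now use \eqref{h}.
\begin{itemize}
\item If $m(z)\leq1$, then $\|g(z)\|\leq\eta$ and $m(x)<1+\eta<2$. Thus $\xi_2(x)<1+\eta$ and $\beta(x)<1+2\eta$, which gives $\|x\|<r$.
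\item If $m(z)>1$, then $\|g(z)\|^q\geq2$ and $\xi_2(x)>1-\eta$, which gives $\|x\|>\rho$.
\end{itemize}
Both cases are impossible, so \eqref{above} holds.

If $x$ is not a.e. constant on one of the sets $I_1$, $I_2$, we replace it there by its mean value. This gives $y\in K(z)$ with $\|y\|<\|x\|$ and $f(x,y)=0$. If $x$ is constant on each of them, we take
\begin{align}\label{cut}
y:=\min\{x,p(x)\}\mbox{ on }I_1\cup I_2,\qquad y:=x\mbox{ elsewhere.}
\end{align}
Then $y\in K(z)$, and $\|y\|<\|x\|$ by \eqref{above}. Also $\xi_1(y)=\min\{\xi_1(x),\beta(x)\}$ and $\xi_2(y)=\min\{\xi_2(x),\xi_1(x)\}$, so both terms of $f(x,y)$ are non-positive.
\end{proof}

\begin{remark}
The example in this proof shows two more things.
\begin{enumerate}
\item The truncation $K(\cdot)\cap\overline{B}_\rho$ does not satisfy (b) along $w_k=(1+1/k)e_2\to e_2$. Indeed, it bounds $\int_{I_1\cup I_2}|y|^q\,d\mu$ by $\rho^q-2$ at $w_k$, but allows the value $\rho^q-\eta^q$ at $e_2$. So the step of \cite{CHS} which breaks down is the use of Lemma 2.3 there, as $B_\rho$ is not weakly open.
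\item We have $\sigma\leq2$, while $\rho^q-r^q\to2$ as $\eta\to0$. Hence Theorem \ref{existence} becomes false if $\sigma$ is multiplied by any constant less than $1$ in the definition of the shell.
\end{enumerate}
\end{remark}

One may wonder whether a smaller ratio would make up for the lack of pointwise structure. The answer is negative, even if the annulus extends to infinity.

\begin{proposition}\label{nonpointwise}
Let $L^q$ be infinite dimensional. There are a weakly continuous map $K$ and a function $f$ satisfying (F) such that UCC$_\lambda$ holds for every $\lambda\in\,]0,1]$ with every radius $\rho>3/\lambda$, and problem \eqref{QEP} has no solution.
\end{proposition}
\begin{proof}
Let $C$ be the space of real-valued functions in $L^q$, and put
\begin{align*}
m(w)&:=\max\{-1,\min\{1,1-2\xi_2(w)\}\},\\
K(w)&:=\{m(w)e_0+\alpha e_1+\gamma e_2+(\gamma-2)h(m(w)):~\alpha,\gamma\in\R\},\\
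f(x,y)&:=-\dist\bigl((\xi_0(x),\xi_2(x)),Z\bigr)\,\xi_1(y-x),
\end{align*}
where $Z:=([-1,0]\times\{0\})\cup([0,1]\times\{1\})$. Condition (F) holds with $c=0$. The map $K$ is weakly continuous, because so is $h$ and the parameters of $y\in K(w)$ are $\alpha=\xi_1(y)$ and $\gamma=\xi_2(y)$.

Let $x\in K(z)$ have parameters $\alpha,\gamma$. Then
\[
\|x\|^q=|m(z)|^q+|\alpha|^q+|\gamma|^q+|\gamma-2|^q\,\|h(m(z))\|^q.
\]
As a function of $\gamma$, this has the unique minimiser $\gamma_*=0$ if $m(z)\leq0$, and $\gamma_*=1$ if $m(z)>0$. In particular $d(z)^q\leq3$. If $\gamma\neq\gamma_*$, replacing $\gamma$ by $\gamma_*$ gives $y\in K(z)$ with $\|y\|<\|x\|$ and $f(x,y)=0$. If $\gamma=\gamma_*$, then $(\xi_0(x),\xi_2(x))=(m(z),\gamma_*)\in Z$, so $f(x,\cdot)=0$, and any point of smaller norm will do. Thus UCC$_\lambda$ holds with $\rho_z=3$.

For a solution $z$, the test point $z+e_1$ would give $(m(z),\xi_2(z))\in Z$. This is impossible, since $m(z)=1$ when $\xi_2(z)=0$, and $m(z)=-1$ when $\xi_2(z)=1$.
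\end{proof}

\section{Applications}\label{applications}

We now turn to the two problems considered in Section 4 of \cite{CHS}. From here on $X=L^q$.

\subsection{Quasi-variational inequality}

Given $T:C\to X^*$, the quasi-variational inequality is problem \eqref{QEP} for
\[
f_T(x,y):=\langle T(x),y-x\rangle.
\]
Let $J(x):=|x|^{q-2}x$ be the derivative of $\|\cdot\|^q/q$. We consider operators $T=cJ+A$, where $c\geq0$ and $A$ maps weakly convergent sequences to norm convergent ones. For $q=2$ these are the completely continuous perturbations of non-negative multiples of the identity. No monotonicity is assumed.

\begin{theorem}\label{QVI}
Let $T$ be as above and let $K$ be pointwise continuous. If $(f_T,K)$ satisfies the shell condition with radius $\rho$, then the quasi-variational inequality has a solution in $\overline{B}_\rho$. In particular, UCC$_\lambda$ with $\lambda\leq2^{-1/q}$ implies existence. If $L^q$ is infinite dimensional, no larger ratio does.
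\end{theorem}
\begin{proof}
The function $f(x,y):=\langle A(x),y-x\rangle+\frac cq(\|y\|^q-\|x\|^q)$ satisfies (F), and $T(x)$ is the derivative at $x$ of the convex function $f(x,\cdot)$. So $f$ and $f_T$ give the same solutions.

Suppose that there is none in $\overline{B}_\rho$, and let $z\in S_\rho$. There are $y,v\in K(z)$ with $\|y\|<\|z\|$, $f_T(z,y)\leq0$ and $f_T(z,v)<0$. For small $\varepsilon>0$, the point $y':=y+\varepsilon(v-y)$ satisfies $\|y'\|<\|z\|$ and $f_T(z,y')<0$. Then any $y''\in\,]z,y'[$ close enough to $z$ satisfies $\|y''\|<\|z\|$ and $f(z,y'')<0$. So $(f,K)$ satisfies the shell condition, and Lemma \ref{balanced} and Theorem \ref{existence} give a contradiction.

The second assertion follows from Proposition \ref{ratio}. For the last one, the function in the proof of Theorem \ref{sharp} is $f_T$ for a weakly continuous operator $T$ with range in a two dimensional space.
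\end{proof}

\begin{remark}
Theorem \ref{QVI} covers obstacle constraints $K(x)=\{y:y\geq\psi(x)\}$ in which $\psi$ has bounded range and $x\mapsto\psi(x)(t)$ is weakly continuous for each $t$. Such a map need not be Mosco continuous, as $\psi(x)=h(\xi_2(x))$ shows. So the theorem does not follow from Theorem 4.4 in \cite{KS}. On the other hand, that result allows a larger class of operators.
\end{remark}

\subsection{Generalized Nash equilibrium problem}

We regard $I$ as the set of players and $x\in C$ as a strategy profile. Player $t$ has a constraint map $K_t:C\tos\R^n$ and an objective function $\theta_t:\R^n\times C\to\R$. A profile $x$ is a \emph{generalized Nash equilibrium} if, for a.e. $t$, the strategy $x(t)$ solves
\begin{align}\label{player}
\min_u\,\theta_t(u,x),\mbox{ subject to }u\in K_t(x).
\end{align}
For the counting measure on a finite or countable set, with $K_t(x)$ and $\theta_t(u,x)$ independent of $x(t)$, this is the usual generalized Nash equilibrium problem. Weak convergence then means bounded coordinatewise convergence. An atomless measure gives a continuum of players, as in \cite{Sch}, and mixtures of the two are allowed.

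We call the game \emph{regular} if
\begin{enumerate}
\item the maps $K_t$ define a pointwise continuous map $K:C\tos C$, as in Definition \ref{decomp};
\item each $\theta_t$ is weakly continuous on $\R^n\times C$, and $t\mapsto\theta_t(u,x)$ is measurable for all $u$ and $x$;
\item each $\theta_t(\cdot,x)$ is semi-strictly quasi-convex.
\end{enumerate}
As in Section 4.2 of \cite{CHS}, coerciveness of a game is understood player by player. That is, in UCC$_\lambda$ and in the shell condition, the inequality $f(x,y)\leq0$ is replaced by
\begin{align}\label{improve}
\theta_t(y(t),x)\leq\theta_t(x(t),x)\quad\mbox{for a.e. }t.
\end{align}
Proposition \ref{ratio} still applies: take $f(x,y)=0$ if \eqref{improve} holds, and $f(x,y)=1$ otherwise.

The Nikaid\^o--Isoda function of a regular game may be undefined, and it need not be quasi-convex in its second argument. We therefore apply Proposition \ref{continuation} directly, to the responses given by the following lemma.

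\begin{lemma}\label{response}
In a regular game there are points $b_t(s,w)\in K_t(w)$, for $t\in I$, $s\geq0$ and $w\in C$, which are measurable in $t$, weakly continuous in $(s,w)$, and such that
\begin{enumerate}
\item $0\leq|b_t(s,w)|-d_t(w)\leq s\,\omega(t)$;
\item if $u\in K_t(w)$ and $|u|<|b_t(s,w)|$, then $\theta_t(u,w)>\theta_t(b_t(s,w),w)$;
\item if $s_k\to\infty$, $w_k\wto w$ and $b_t(s_k,w_k)\to u$, then $u$ minimises $\theta_t(\cdot,w)$ on $K_t(w)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $r\geq0$ put
\[
L_t(w,r):=\{u\in K_t(w):|u|\leq d_t(w)+r\},\qquad v_t(w,r):=\min_{u\in L_t(w,r)}\theta_t(u,w).
\]
Let $w_k\wto w$ and $r_k\to r$. The sets $L_t(w_k,r_k)$ are uniformly bounded, and every cluster point of a sequence $u_k\in L_t(w_k,r_k)$ lies in $L_t(w,r)$. Conversely, every point of $L_t(w,r)$ is the limit of such a sequence. For $r=0$ this holds because $P_t(w_k,0)\to P_t(w,0)$. For $r>0$ it follows from (b) when $|u|<d_t(w)+r$, and such points are dense in $L_t(w,r)$. Consequently $v_t(w_k,r_k)\to v_t(w,r)$, and cluster points of minimisers are minimisers.

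For fixed $w$, the function $\theta_t(u,w)$ is measurable in $t$ and continuous in $u$. Hence, if $r(t)\geq0$ is measurable, then so are $v_t(w,r(t))$ and the corresponding set of minimisers (Theorem 14.37 in \cite{RW}).

Consider the following equation in $r\geq0$:
\begin{align}\label{radius}
r=s\,\omega(t)\min\bigl\{1,\;v_t(w,r)-v_t(w,s\,\omega(t))\bigr\}.
\end{align}
Its right-hand side is continuous and non-increasing in $r$. It is non-negative at $r=0$ and vanishes at $r=s\,\omega(t)$. So there is a unique solution $r_t(s,w)$, and it lies in $[0,s\,\omega(t)]$. By uniqueness and the continuity of $v_t$, it is weakly continuous in $(s,w)$. It is measurable in $t$ because, for $\alpha\geq0$, we have $r_t(s,w)\leq\alpha$ exactly when the right-hand side of \eqref{radius} at $r=\alpha$ is at most $\alpha$.

Write $r=r_t(s,w)$. We claim that $\theta_t(\cdot,w)$ has only one minimiser on $L_t(w,r)$, and that its norm is $d_t(w)+r$. If $r=0$, the set is a singleton. If $r>0$, then \eqref{radius} provides $u'\in K_t(w)$ with $\theta_t(u',w)<v_t(w,r)$. By semi-strict quasi-convexity, a minimiser of norm less than $d_t(w)+r$ could be improved within $L_t(w,r)$ by a small step towards $u'$. So the convex set of minimisers lies on a Euclidean sphere, and it is a singleton.

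Let $b_t(s,w)$ be this minimiser. Its measurability and continuity, and properties 1 and 2, follow from the above.

For property 3, the numbers $r_k:=r_t(s_k,w_k)\leq|b_t(s_k,w_k)|$ are bounded. Dividing \eqref{radius} by $s_k\omega(t)$, we get
\[
\theta_t(b_t(s_k,w_k),w_k)-v_t(w_k,s_k\omega(t))\to0.
\]
Given $u'\in K_t(w)$, choose $u'_k\in K_t(w_k)$ with $u'_k\to u'$. For large $k$ we have $|u_k'|\leq s_k\omega(t)$, and so $v_t(w_k,s_k\omega(t))\leq\theta_t(u'_k,w_k)$. In the limit, $\theta_t(u,w)\leq\theta_t(u',w)$. Finally, $u\in K_t(w)$ by (a).
\end{proof}

\begin{theorem}\label{GNEP}
A regular game which satisfies the shell condition with radius $\rho$ has a generalized Nash equilibrium in $\overline{B}_\rho$.
\end{theorem}
\begin{proof}
Let $b(s,w)$ be the function $t\mapsto b_t(s,w)$. By property 1 of Lemma \ref{response}, $b(s,w)\in K(w)$ and $\|b(s,w)\|<\rho+s\|\omega\|$. If $s_k\to s$ and $w_k\wto w$, then $b(s_k,w_k)$ is bounded and converges pointwise, hence weakly, to $b(s,w)$. So, for every $\bar s>0$, the map $\Phi(s,w):=\{b(s,w)\}$ on $[0,\bar s]\times C$ has bounded range and weakly sequentially closed graph, and it satisfies assumption 1 of Proposition \ref{continuation}.

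Let $x_k=b(s_k,x_k)$ with $s_k\to s$ and $x_k\wto x$, so that $x=b(s,x)$. We apply Lemma \ref{BL} with $\alpha_k(t):=d_t(x_k)$ and $\beta_k(t):=|b_t(s_k,x_k)|-d_t(x_k)\leq\bar s\,\omega(t)$. It gives $E(x_k,x_k)\to E(x,x)$, so assumption 2 holds.

Next, let $x=b(s,x)$, and let $y\in K(x)$ with $\|y\|<\|x\|$. Then $|y(t)|<|x(t)|$ on a set of positive measure, and \eqref{improve} fails by property 2. The shell condition implies that $x\notin S_\rho$, which is assumption 3.

Hence, for each integer $k\geq1$ there is $x_k\in\overline{B}_\rho$ with $x_k=b(k,x_k)$. Along a subsequence, $x_k\wto x\in C\cap\overline{B}_\rho$. By property 3, every cluster point of $b_t(k,x_k)$ along this subsequence solves \eqref{player}. The solution set of \eqref{player} is closed and convex, so by Lemma \ref{Art} it contains $x(t)$ for a.e. $t$.
\end{proof}

We can now answer the question raised in the introduction.

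\begin{theorem}\label{answer}
Let $\lambda\in\,]0,1]$. Every regular game on $(I,\mathcal{A},\mu)$ which satisfies UCC$_\lambda$ has a generalized Nash equilibrium if and only if $L^q$ is finite dimensional or $\lambda\leq2^{-1/q}$.
\end{theorem}
\begin{proof}
If $L^q$ is finite dimensional, then $K$ is Mosco continuous by Lemma \ref{balanced}, and so $\sigma=0$. Thus, in both cases, existence follows from Proposition \ref{ratio} and Theorem \ref{GNEP}.

Let $L^q$ be infinite dimensional and $\lambda>2^{-1/q}$. We take $C$, $K_t$, $p$, $r$ and $\rho$ as in the proof of Theorem \ref{sharp}, and we put
\[
\theta_t(u,x):=|u-p(x)(t)|^2.
\]
This game is regular, and the data of a player in $I_j$ do not depend on the restriction of $x$ to $I_j$. If $x\in K(z)$ and $r<\|x\|\leq\rho$, the profile $y\in K(z)$ defined by \eqref{cut} satisfies \eqref{improve}, and $\|y\|<\|x\|$ by \eqref{above}. So UCC$_\lambda$ holds. An equilibrium $z$ would lie in $\fix(K)$ and coincide with $p(z)$ a.e. on $I_1\cup I_2$. By \eqref{feasible}, this would give $\xi_1(z)=\xi_2(z)+\eta$ and $\xi_2(z)=\xi_1(z)$, which is absurd.
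\end{proof}

\begin{remark}
We point out two particular cases, both valid for any measure space of players as above.
\begin{enumerate}
\item Suppose that the functions $t\mapsto d_t(z)$, $z\in\fix(K)$, are dominated by one element of $L^q(\mu;\R)$. Then $\sigma=0$ by dominated convergence, and Theorem \ref{GNEP} requires coerciveness only at the feasible profiles of a single sphere. This covers all regular games with constant strategy sets.
\item Suppose that $d$ and the radii $\rho_z$ are bounded, and that coerciveness holds at every $x\in K(z)$ with $\|x\|>\rho_z$, as in \cite{AS}. Then we may take $\rho$ as large as we wish, and a regular game has an equilibrium without any domination. By Proposition \ref{nonpointwise}, the corresponding statement for general weakly continuous quasi-equilibrium problems is false.
\end{enumerate}
\end{remark}

Theorem \ref{answer} should be compared with Theorem 4.2 in \cite{CHS}, which concerns finitely many players with convex objective functions. That result asks less of the constraints than we do. Under its assumption $A1$, it is enough that each $K_t$ be lower semi-continuous and that $\fix(K)$ be closed. Our last result shows that this weakening is impossible for infinitely many players, whatever the ratio.

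\begin{proposition}
There are a countable set $I$ and maps $K_t:[0,2]^I\tos[0,2]$, $t\in I$, with the following properties. Each $K_t$ is lower semi-continuous for the product topology, does not depend on $x(t)$, and has non-empty compact intervals as values. On $C:=\ell^q(I)\cap[0,2]^I$, the map $K(x):=\ell^q(I)\cap\prod_tK_t(x)$ has non-empty values, $d<8$ and $\fix(K)=\emptyset$.

In particular, for any objective functions, $\fix(K)$ is closed, UCC$_\lambda$ holds for every $\lambda\in\,]0,1]$, and there is no equilibrium.
\end{proposition}
\begin{proof}
We first describe a pair of players, with strategies $u$ and $v$. When the pair is \emph{inactive}, both may choose in $[0,2]$. When it is \emph{active}, their constraints are
\[
u\in\begin{cases}\{2\},&v\leq1/2,\\ \{0\},&v\geq3/2,\\ [0,2],&\mbox{otherwise,}\end{cases}
\qquad
v\in\begin{cases}\{0\},&u\leq1/2,\\ \{2\},&u\geq3/2,\\ [0,2],&\mbox{otherwise.}\end{cases}
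\]
Let $Q:=\,]1/2,3/2[^2$. An active pair satisfies both constraints if and only if $(u,v)\in Q$, and then both constraint sets equal $[0,2]$.

The set $I$ consists of pairs indexed by $(l,j)$, with integers $l,j\geq1$, and we call $l$ the level. Let $Y_l$ be the compact metrisable product of the intervals $[0,2]$ of all players of level at most $l$, with $Y_0$ a single point. We identify a subset of $Y_l$ with its inverse image in $[0,2]^I$.

We define open sets $O_l\subset Y_l$ by induction, starting from $O_0:=Y_0$. Given $O_{l-1}$, choose a continuous $\varphi:Y_{l-1}\to[0,1]$ which is positive exactly on $O_{l-1}$, and put
\[
F_{l,j}:=\{2^{-j}\leq\varphi\leq2^{1-j}\}.
\]
These closed sets form a locally finite cover of $O_{l-1}$, and no point lies in more than two of them. We declare the pair $(l,j)$ active at $x$ exactly when $x\in F_{l,j}$. Let $O_l$ be the set of $x\in O_{l-1}$ at which every active pair of level $l$ plays in $Q$. It is open, by local finiteness.

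Each $K_t$ equals $[0,2]$, except on two disjoint closed sets where it equals $\{0\}$ and $\{2\}$ respectively. Hence it is lower semi-continuous. It depends only on the lower levels and on the partner of $t$.

Let $x\in C$. If $x$ belonged to every $O_l$, each level would contain a pair playing in $Q$. Then infinitely many coordinates would exceed $1/2$, which is impossible in $\ell^q(I)$. So there is a first $l\geq1$ with $x\notin O_l$. Some active pair of level $l$ plays outside $Q$, and therefore $x\notin K(x)$.

At the levels below $l$ all active pairs play in $Q$, and at the levels above $l$ no pair is active. Thus $K_t(x)=[0,2]$ for all players except those of at most two pairs of level $l$. It follows that $K(x)\neq\emptyset$ and $d(x)\leq2\cdot4^{1/q}<8$.
\end{proof}

\begin{thebibliography}{99}\rm

\bibitem{Art}
Artstein Z.,
{\em A note on Fatou's lemma in several dimensions}.
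J. Math. Econom., 6: 277--282, 1979.

\bibitem{AS}
Aussel D. and Sultana A.,
{\em Quasi-variational inequality problems with non-compact valued constraint maps}.
J. Math. Anal. Appl., 456: 1482--1494, 2017.

\bibitem{Bal}
Balder E. J.,
{\em A unifying pair of Cournot--Nash equilibrium existence results}.
J. Econom. Theory, 102: 437--470, 2002.

\bibitem{BP05}
Bianchi M. and Pini R.,
{\em Coercivity conditions for equilibrium problems}.
J. Optim. Theory Appl., 124: 79--92, 2005.

\bibitem{OB93}
Blum E. and Oettli W.,
{\em From optimization and variational inequalities to equilibrium problems}.
Math. Student, 63: 123--145, 1994.

\bibitem{BL}
Brezis H. and Lieb E.,
{\em A relation between pointwise convergence of functions and convergence of functionals}.
Proc. Amer. Math. Soc., 88: 486--490, 1983.

\bibitem{CC}
Calder\'on C. and Cotrina J.,
{\em The generalized Nash game proposed by Rosen}.
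arXiv:2307.03532, 2023.

\bibitem{CG}
Castellani M. and Giuli M.,
{\em A coercivity condition for nonmonotone quasiequilibria on finite-dimensional spaces}.
J. Global Optim., 75: 163--176, 2019.

\bibitem{CHS}
Cotrina J., Hantoute A. and Svensson A.,
{\em Coerciveness condition for quasi-equilibrium problems}.
arXiv:1901.09116, 2019.

\bibitem{CHS2}
Cotrina J., Hantoute A. and Svensson A.,
{\em Existence of quasi-equilibria on unbounded constraint sets}.
Optimization, 71: 337--354, 2022.

\bibitem{FP}
Furi M. and Pera P.,
{\em A continuation method on locally convex spaces and applications to ordinary differential equations on noncompact intervals}.
Ann. Polon. Math., 47: 331--346, 1987.

\bibitem{Gli}
Glicksberg I. L.,
{\em A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points}.
Proc. Amer. Math. Soc., 3: 170--174, 1952.

\bibitem{GD}
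Granas A. and Dugundji J.,
{\em Fixed Point Theory}.
Springer, New York, 2003.

\bibitem{KS}
Kanzow C. and Steck D.,
{\em Quasi-variational inequalities in Banach spaces: theory and augmented Lagrangian methods}.
SIAM J. Optim., 29: 3174--3200, 2019. Numbering as in arXiv:1810.00406.

\bibitem{KV}
Khan M. A. and Vohra R.,
{\em Equilibrium in abstract economies without ordered preferences and with a measure space of agents}.
J. Math. Econom., 13: 133--142, 1984.

\bibitem{RW}
Rockafellar R. T. and Wets R. J.-B.,
{\em Variational Analysis}.
Springer, Berlin, 1998.

\bibitem{Sch}
Schmeidler D.,
{\em Equilibrium points of nonatomic games}.
J. Statist. Phys., 7: 295--300, 1973.

\bibitem{SV}
Sultana A. and Valecha S.,
{\em A class of quasi-variational inequalities with unbounded constraint maps: existence results and applications}.
arXiv:2301.05482, 2023.

\bibitem{Tian}
Tian G.,
{\em On the existence of equilibria in generalized games}.
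Internat. J. Game Theory, 20: 247--254, 1992.

\end{thebibliography}

\end{document}
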